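# The extrapolated Landweber-type operator: a sharp growth condition for strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the extrapolation factor of a Landweber-type operator may grow without loss of strong convergence. We consider consistent split common fixed point problems in which both operators are affine and strongly quasi-nonexpansive, and the inner one has a self-adjoint linear part. A nondecreasing bound $K_k$ on the $k$-th extrapolation factor guarantees strong convergence for all such problems if and only if $\sum_k 1/(k\ln k\,\sqrt{K_k})=\infty$. Thus the bound $(\ln\ln k)^2$ suffices, while $(\ln\ln k)^{2+\varepsilon}$ does not. The counterexample is an orbit of the unmodified extrapolated method for a compact linear equation. Its outer operator is linear and $\beta$-strongly quasi-nonexpansive, for any prescribed $\beta\in(0,1)$.

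## 1. Preliminaries

All Hilbert spaces are real. An operator $U$ with $\operatorname{Fix}U\ne\emptyset$ is called *$\beta$-strongly quasi-nonexpansive* ($\beta$-SQNE), where $\beta>0$, if
$$\|Ux-z\|^2\le\|x-z\|^2-\beta\|Ux-x\|^2$$
for all $x$ and all $z\in\operatorname{Fix}U$. For linear $U$ it is enough to take $z=0$. The condition is then equivalent to each of
$$\|(1+\beta)U-\beta\,\mathrm{Id}\|\le1,\qquad \|x-Ux\|^2\le\tfrac{2}{1+\beta}\langle x-Ux,x\rangle\ \text{ for all }x.\tag{1}$$
Hence $U^*$ is also $\beta$-SQNE. Moreover $\operatorname{Fix}U^*=\operatorname{Fix}U$, as for every linear contraction. A linear operator is $1$-SQNE exactly when it is firmly nonexpansive.

Two vectors $\xi,\xi'\in\{-1,1\}^M$, indexed by $0,\dots,M-1$ and extended by zero, form a *Golay pair* [6] if
$$\sum_i(\xi_i\xi_{i+l}+\xi'_i\xi'_{i+l})=0\quad\text{for all }l\ne0.\tag{2}$$
Such pairs exist when $M$ is a power of $2$. One starts with $\xi=\xi'=(1)$ and repeatedly passes to the concatenations $(\xi,\xi')$ and $(\xi,-\xi')$.

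We also use Kolmogorov's inequality. If $X_1,X_2,\dots$ are independent copies of a bounded random variable $X$ with mean $\nu$, then
$$\mathbb P\Big(\max_{k\le n}|X_1+\dots+X_k-\nu k|>N\Big)\le \frac{n\operatorname{Var}X}{N^2}.\tag{3}$$

## 2. Extrapolated Landweber-type iteration

Let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator. Let $T:\mathcal H_2\to\mathcal H_2$ be $\alpha$-SQNE and $U:\mathcal H_1\to\mathcal H_1$ be $\beta$-SQNE, where $\alpha,\beta>0$. The *split common fixed point problem* asks for a point of
$$F:=\operatorname{Fix}U\cap A^{-1}(\operatorname{Fix}T).$$
We always assume that $F\neq\emptyset$.

**Definition 1** (Cegielski [2]). The *Landweber-type operator* is $V:=\mathrm{Id}+\|A\|^{-2}A^*(T-\mathrm{Id})A$. Its *extrapolation* is $V_\tau x:=x+\tau(x)(Vx-x)$, where
$$\tau(x):=\frac{\|A\|^2\,\|TAx-Ax\|^2}{\|A^*(TAx-Ax)\|^2}\ge1$$
if $Ax\notin\operatorname{Fix}T$, and $\tau(x):=1$ otherwise.

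We study the iteration
$$x^{k+1}=U\big(x^k+\tau_k(Vx^k-x^k)\big),\qquad 1\le\tau_k\le\tau(x^k).\tag{4}$$
The two extreme choices of $\tau_k$ give the orbits of $UV$ and of $UV_\tau$.

**Definition 2.** We call the problem *affine* if $U$ and $T$ are affine and the linear part of $T$ is self-adjoint.

The condition on $T$ holds for every relaxed projection onto a closed affine subspace, and so for linear equations $Ax=b$. No symmetry is required of $U$.

Step sizes of this kind were used by López et al. [10] and by Cui and Wang [4]. Cegielski [2, Corollaries 10 and 11] proved that the orbits of $UV_\tau$ converge weakly when $U$ and $T$ satisfy the demi-closedness principle. Cegielski, Reich and Zalas [3] obtained strong convergence under additional assumptions: $A$ has closed range, and the operators and sets involved are boundedly regular.

For affine problems the orbits of $UV$ converge strongly without any regularity, by Baillon, Bruck and Reich [1]. Thao [11] proved strong convergence of Landweber iterations with variable steps for linear least-squares problems, where there is no outer operator. Among the classical counterexamples to strong convergence, that of Hundal [8] uses a nonlinear projection, and that of Kopecká and Paszkiewicz [9] uses linear projections in an irregular order. We know of no earlier criterion for (4) in terms of the growth of $\tau_k$.

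**Theorem 3.** *Let $(K_k)_{k\ge0}$ be a nondecreasing sequence in $[1,\infty)$, and put*
$$\Sigma:=\sum_{k\ge2}\frac1{k\ln k\,\sqrt{K_k}}.$$

(i) *Suppose that $\Sigma=\infty$. Then, for every affine problem, every sequence (4) with $\tau_k\le K_k$ for all $k$ converges strongly to $P_Fx^0$.*

(ii) *Suppose that $\Sigma<\infty$. Let $\alpha>0$, $\beta\in(0,1)$, $\lambda:=2/(1+\alpha)$ and $T:=(1-\lambda)\mathrm{Id}$. Then there are separable Hilbert spaces, a compact operator $A$, a linear $\beta$-SQNE operator $U$ with $\operatorname{Fix}U=\{0\}$, and an orbit $(x^k)$ of $UV_\tau$ such that*
$$\tau(x^k)\le K_k\ \text{ for all }k,\qquad x^k\rightharpoonup0,\qquad \inf_k\|x^k\|>0.$$

The operator $T$ in (ii) is the $\lambda$-relaxation of the projection onto $\{0\}$, and it is $\alpha$-SQNE. The bound $K_k$ is not imposed on the method in (ii): the factors $\tau(x^k)$ of Definition 1 satisfy it by themselves.

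## 3. Strong convergence under slow extrapolation

We compare the iteration, on long time intervals, with a stationary one. Its step is the geometric mean of the smallest and largest allowed steps. The comparison is a discrete relative of the energy estimates used for damped conservative systems (cf. [7]).

**Proof of Theorem 3(i).** After a translation and a rescaling we may assume that $U$ and $T$ are linear, $\|A\|=1$, $x^0\perp F$ and $\|x^0\|\le1$. We must show that $x^k\to0$. In this proof $C$ denotes constants depending only on $\beta$.

Put $\lambda=2/(1+\alpha)<2$, $H=A^*(\mathrm{Id}-T)A$ and $h(x)=\langle Hx,x\rangle$. The operator $H$ is self-adjoint. By (1) we have $0\le H\le2\,\mathrm{Id}$, $\ker H=A^{-1}(\operatorname{Fix}T)$, and
$$\tau_k\|Hx^k\|^2\le\|(\mathrm{Id}-T)Ax^k\|^2\le\lambda h(x^k).\tag{5}$$
Since $x^{k+1}=U(x^k-\tau_kHx^k)$, we get
$$\|x^{k+1}\|^2\le\|x^k\|^2-(2-\lambda)\tau_kh(x^k).$$
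Thus $\|x^k\|$ decreases to some $\rho\geq 0$, and $\sum_k\tau_kh(x^k)<\infty$.

*Step 1: choice of intervals.* Put
$$m_j=2^{8^j},\qquad s_j=\sqrt{K_{m_{j+1}}},\qquad \varepsilon_j=\sum_{m_j\le k<m_{j+1}}\tau_kh(x^k).$$
The sums of $1/(k\ln k)$ over the intervals $[m_j,m_{j+1})$ are bounded, so $\Sigma=\infty$ gives $\sum_j1/s_j=\infty$. The indices with $s_j>j^2$ contribute a finite amount to this series. So do those with $s_j\varepsilon_j>\delta$, for each $\delta>0$, because $\sum_j\varepsilon_j<\infty$. Hence there is a subsequence along which
$$s_j\le j^2,\qquad s_j\varepsilon_j\to0.$$
All limits below are taken along it. Write
$$m=m_j,\qquad N=m^8-m,\qquad s=s_j,\qquad J=(\mathrm{Id}+sH)^{-1},\qquad R=UJ.$$

*Step 2: comparison.* For $m\le k\le m+N$ let $r^k=x^k-R^{k-m}x^m$. Then
$$r^{k+1}=UJ\big(r^k+(s-\tau_k)Hx^k-s\tau_kH^2x^k\big).$$
Since $J^2(\mathrm{Id}+2sH+s^2H^2)=\mathrm{Id}$, the operator
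$$(a,b,c)\mapsto J\big(a+(2sH)^{1/2}b+sHc\big)$$
has norm at most $1$. Also $1\le\tau_k\le s^2$ implies $(s-\tau_k)^2\le s^2\tau_k$. Together with (5) this gives
$$\|r^{k+1}\|^2\le\|r^k\|^2+\frac{(s-\tau_k)^2}{2s}h(x^k)+\tau_k^2\|Hx^k\|^2\le\|r^k\|^2+3s\tau_kh(x^k).$$
Therefore $\|r^{m+N}\|^2\le3s_j\varepsilon_j\to0$. So the vectors $z_j:=(R^*)^NR^Nx^m$ satisfy
$$\|z_j\|\le1,\qquad\langle x^m,z_j\rangle=\|R^Nx^m\|^2\to\rho^2.\tag{6}$$

*Step 3: $z_j$ is almost a solution.* For every $y$,
$$\|y\|^2-\|R^*y\|^2\ge\beta\|y-U^*y\|^2+\langle(\mathrm{Id}-J^2)U^*y,U^*y\rangle.\tag{7}$$
As $\mathrm{Id}-J^2\ge(\mathrm{Id}-J)^2$, it follows that $\|y-R^*y\|^2\le C(\|y\|^2-\|R^*y\|^2)$. The step lengths along an orbit of $R^*$ are nonincreasing, so telescoping gives $\|z_j-R^*z_j\|^2\le C/N$. Now apply (7) to $y=z_j$ and use $\mathrm{Id}-J^2\ge\mathrm{Id}-J\ge H/3$. We obtain
$$\|z_j-U^*z_j\|^2+h(U^*z_j)\le CN^{-1/2}.\tag{8}$$
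Every weak cluster point of $(z_j)$ therefore lies in $F$, and $\langle x^0,z_j\rangle\to0$.

*Step 4.* For $k<m$, (8) and the Cauchy–Schwarz inequality give
$$|\langle x^{k+1}-x^k,z_j\rangle|=|\langle x^k,U^*z_j-z_j\rangle-\tau_k\langle Hx^k,U^*z_j\rangle|\le Cs^2N^{-1/4}.$$
Summing over $k<m$ yields $|\langle x^m-x^0,z_j\rangle|\le Cj^4/m\to0$. Hence $\langle x^m,z_j\rangle\to0$, and $\rho=0$ by (6). ∎

## 4. Failure of strong convergence

The operator $U$ will be an average of shifts. It transports a pulse of width $L$ almost without loss for $o(L^2)$ steps. In successive stages, the Landweber steps turn a pulse of width $L$ into one of width about $L^{9/8}$ before it decays. As in [8, 9], the vector is turned through many small angles.

This requires the extrapolation factor to alternate between small and large values in a prescribed pattern. A second pulse, called the *clock*, makes the function $\tau$ produce that pattern.

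Let $S$ be the shift $(Sx)(i)=x(i-1)$ on scalar or vector sequences indexed by $\mathbb Z$. Intervals of positions and times consist of integers. Put
$$\mathcal G=\ell^2(\mathbb Z;\mathbb R^3),\qquad f_L=L^{-1/2}\mathbf 1_{(-L,0]},\qquad \delta_i=\mathbf 1_{\{i\}}.$$

### 4.1. Two auxiliary results

**Lemma 4.** *For every $\beta\in(0,1)$ there are an integer $d$ and a random variable $X$ with values in $\{1,\dots,d\}$ such that $U_0:=\mathbb E\,S^X$ is $\beta$-SQNE and $\operatorname{Fix}U_0=\{0\}$.*

**Proof.** Let $\phi(z)=\mathbb E z^X$. By the Fourier transform, $U_0$ is $\beta$-SQNE if
$$\Phi(z):=\frac{1-|\phi(z)|^2-\beta|1-\phi(z)|^2}{|1-z|^2}\ge0\qquad(|z|=1,\ z\neq1).$$
Choose $\varrho\in(\beta,1)$, and let $\mathbb P(Y=j)=(1-\varrho)\varrho^{j-1}$ for $j\ge1$. With $Y$ in place of $X$ we have $\phi(z)=(1-\varrho)z/(1-\varrho z)$ and
$$\Phi(z)=\frac{\varrho-\beta}{|1-\varrho z|^2}\ge\frac{\varrho-\beta}4.$$
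In general, if $X'$ is an independent copy of $X$, then
$$\Phi(z)=\frac12\,\mathbb E\Big|\frac{z^X-z^{X'}}{1-z}\Big|^2-\beta\Big|\mathbb E\frac{1-z^X}{1-z}\Big|^2.$$
The two fractions are bounded in modulus by $X+X'$ and $X$, and $\mathbb EY^2<\infty$. So for $X=\min\{Y,d\}$ the function $\Phi$ converges uniformly, as $d\to\infty$, to that of $Y$. Take $d$ large.

Finally, $U_0x=x$ implies $Sx=x$ by strict convexity of the norm, because $\mathbb P(X=1)>0$. Hence $x=0$. ∎

The next lemma describes the widening of a pulse for the pure shift. The control $v_m$ vanishes on a set $\Omega$, and the residual $WS^m\zeta_m$ is small outside $\Omega$.

**Lemma 5.** *Let $L\geq1$ be an integer, $M$ a power of $2$, and $(e,e',e'')$ an orthonormal basis of $\mathbb R^3$. Put $p=24M^2L$ and $q_j=p+3MLj$ for $0\le j<8M$. There exist*

- *vectors $w_j\in\mathcal G$, for $0\le j<8M$,*
- *a nonempty union $\Omega\subseteq[p,2p)$ of blocks $[iL,(i+1)L)$,*
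- *vectors $\zeta_m\in\mathcal G$ and $v_m\in\mathbb R^{8M}$, for $m\in\mathbb Z$,*

*such that the following hold, with $Wy:=(\langle y,w_j\rangle)_j$ and an absolute constant $C$.*

(a) *$\operatorname{supp}w_j\subseteq[q_j,q_j+ML)$, $\|w_j\|^2\le2$, and $\langle S^lw_j,w_j\rangle=0$ for $l\ne0$.*

(b) *$\zeta_{m+1}=\zeta_m+S^{-m}W^*v_m$ and $\|\zeta_m\|\le C$. Moreover $\zeta_m=f_Le$ for $m\le p$, and $\zeta_m=f_{ML}e''$ for $m\ge2p$.*

(c) *$\|v_m\|^2\le C/(Mp)$ for all $m$, and $v_m=0$ for $m\in\Omega$.*

(d) *$\|WS^m\zeta_m\|^2\le CM/p$ for all $m$, and $\|WS^m\zeta_m\|^2\le C/p$ for $m\notin\Omega$.*

**Proof.** Fix a Golay pair $(\xi,\xi')$ of length $M$, and enumerate the eight pairs $(\pm\xi,\pm\xi')$, $(\pm\xi',\pm\xi)$. For $j=8b+r$ with $0\le r<8$, let $(\sigma,\sigma')$ be the $r$-th pair and let $\theta=\theta_b:=(b+\frac12)\pi/(2M)$. Define
$$w_j=S^{q_j}\Big(\cos\theta\,\delta_0e''-\frac{\sin\theta}{\sqrt M}\sum_{i=0}^{M-1}\delta_{iL}(\sigma_ie+\sigma_i'e')\Big).$$
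Property (a) follows from (2).

Put $\eta=\frac14\sin\frac\pi{4M}$. For $0\le i<M$ and $m\in q_j+[iL,(i+1)L)$, let the $j$-th coordinate of $v_m$ be $\eta(ML)^{-1/2}(1+\sigma_i)$. All other coordinates are zero. Let $\Omega$ be the union of those blocks $q_j+[iL,(i+1)L)$ for which $\sigma_i=-1$. Then (c) holds.

Define $\zeta_m$ by the recursion in (b), with $\zeta_m=f_Le$ for $m\le p$. The total increment due to $w_j$ is
$$\Delta_j=\frac{\eta}{\sqrt M}\sum_i(1+\sigma_i)S^{-iL}\Big(\cos\theta\,f_Le''-\frac{\sin\theta}{\sqrt M}\sum_{i'}S^{i'L}f_L\,(\sigma_{i'}e+\sigma'_{i'}e')\Big).$$
Over the eight pairs, $\sigma_i$, $\sigma'_i$ and $\sigma_i\sigma'_{i'}$ have mean zero. By (2), the mean of $\sum_{i,i'}\sigma_i\sigma_{i'}S^{(i'-i)L}$ is $M\,\mathrm{Id}$. Also $M^{-1/2}\sum_iS^{-iL}f_L=f_{ML}$. With $\psi(\theta):=\cos\theta\,f_Le+\sin\theta\,f_{ML}e''$ we therefore get
$$\sum_{r=0}^7\Delta_{8b+r}=8\eta\,\psi'(\theta_b)=\psi\Big(\frac{(b+1)\pi}{2M}\Big)-\psi\Big(\frac{b\pi}{2M}\Big).$$
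So the final value of $\zeta_m$ is $\psi(\pi/2)=f_{ML}e''$. By the orthogonality in (a), every partial sum of the increments due to one $w_j$ has norm at most $\sqrt8\,\eta$. This proves (b), and it also gives
$$\|\zeta_{q_j}-\psi(\theta_b)\|\le C/M\qquad(j=8b+r).\tag{9}$$

Every $\zeta_m$ is supported in $(-ML,ML)$. Thus $\langle S^m\zeta_m,w_j\rangle$ vanishes unless $m\in(q_j-ML,q_j+2ML)$, and these intervals are disjoint. For such $m$, the difference $\zeta_m-\zeta_{q_j}$ is a combination of the vectors $S^{-m'}w_j$ with $m'<m$. By (a),
$$\langle S^m\zeta_m,w_j\rangle=\langle S^m\zeta_{q_j},w_j\rangle.$$
The vector in (9) is constant on the blocks $((i-1)L,iL]$, and $w_j$ is supported in $L\mathbb Z$. Replacing $\zeta_{q_j}$ by $\psi(\theta_b)$ therefore changes the last inner product by at most $C/(M\sqrt L)\le Cp^{-1/2}$. Finally,
$$\langle S^m\psi(\theta_b),w_j\rangle=\sin\theta_b\cos\theta_b\,(ML)^{-1/2}(1-\sigma_i)$$
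for $m\in q_j+[iL,(i+1)L)$ with $0\le i<M$, and this inner product is zero for all other $m$. It vanishes outside $\Omega$, and (d) follows. ∎

### 4.2. The operators

Assume that $\Sigma<\infty$. Fix $X$ as in Lemma 4, and put $\nu=\mathbb EX\in[1,d]$. From now on, the constants $C$ depend only on $\lambda$ and the law of $X$.

Let $L_0=2^8$. Given $L_n$, let $M_n$ be the largest power of $2$ with $M_n^8\le L_n$, and put
$$L_{n+1}=M_nL_n,\qquad p_n=24M_n^2L_n,\qquad N_n=L_n/M_n^2.$$
Then $L_{n+1}\ge L_n^{17/16}$. The sums of $1/(k\ln k)$ over the intervals $(L_{n-1},L_n]$ are therefore bounded below by a positive constant. Hence $\sum_nK_{L_n}^{-1/2}<\infty$.

Choose $\omega_n\ge1$ with $\omega_n\to\infty$ so slowly that
$$\kappa_n:=\min\{K_{L_n}/\omega_n,\,M_n\}\quad\text{satisfies}\quad\sum_n\kappa_n^{-1/2}<\infty.\tag{10}$$
The numbers $\omega_n$ serve only to make $A$ compact at the end.

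We use the stages $n\ge n_0$, where $n_0$ is so large that
$$\kappa_n\ge16,\qquad N_n>d,\qquad 2dL_n\le p_n,\qquad 8dp_{n-1}\le p_n.$$
We shall enlarge $n_0$ finitely many times. Stage $n$ occupies the time interval $I_n=[k_n,k_{n+1})$, where $k_{n_0}=0$ and $k_{n+1}=4p_n$.

For each $n$, apply Lemma 5 with $L=L_n$, $M=M_n$ and a basis $(e_n,e_n',e_n'')$, chosen so that $e_{n+1}=e_n''$. Denote the resulting objects by $W_n$ and $\Omega_n$. Define $G_n:\mathcal G\to\mathcal Y_n:=\mathbb R^{8M_nd}$ and $\Gamma_n:\ell^2(\mathbb Z)\to\ell^2(\Omega_n)$ by
$$G_ny=a_n(W_nS^sy)_{0\le s<d},\qquad\Gamma_nc=\gamma_n\,c|_{\Omega_n},\qquad a_n^2=\frac1{M_n\sqrt{\kappa_n}},\qquad\gamma_n^2=\frac1{40p_n}.$$
We call the vectors $S^{-s}w_j$, $0\le s<d$, the *rows* of stage $n$. By Lemma 5(a), all rows of all stages are mutually orthogonal. Consequently
$$\|G_n\|^2\le\frac1{2\kappa_n},\qquad\|\Gamma_n\|^2\le\frac1{2\kappa_n}.\tag{11}$$

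Put
$$\mathcal H_0=\mathcal G\oplus\bigoplus_{n\ge n_0}\ell^2(\mathbb Z),\qquad\mathcal H_2=\bigoplus_{n\ge n_0}\big(\mathcal Y_n\oplus\ell^2(\Omega_n)\big),\qquad\mathcal H_1=\mathcal H_0\oplus\mathcal H_2.$$
Define $B:\mathcal H_0\to\mathcal H_2$ by $B(y,(c_n))=(G_ny,\Gamma_nc_n)_n$. Let $\Lambda$ be multiplication by $1/\kappa_n$ on $\mathcal Y_n$ and by $1$ on $\ell^2(\Omega_n)$. The operator $BB^*$ is diagonal, and $BB^*\le\Lambda$ by (11). We set
$$A(x,x')=Bx+(\Lambda-BB^*)^{1/2}x',\qquad U(x,x')=(U_0x,0),$$
where $U_0$ acts on every summand of $\mathcal H_0$. Then $AA^*=\Lambda$ and $\|A\|=1$. The operator $U$ is $\beta$-SQNE, and $\operatorname{Fix}U=\{0\}$.

The starting point is $x^0=(y^0,(c_n^0))\in\mathcal H_0$, with
$$y^0=f_{L_{n_0}}e_{n_0},\qquad c_n^0=t_nf_{N_n}.$$
The square-summable amplitudes $t_n\ge0$ will be chosen below. The orbit of $UV_\tau$ stays in $\mathcal H_0$, and
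$$x^{k+1}=U_0(x^k-\lambda\tau_kB^*Bx^k),\qquad\tau_k=\tau(x^k)=\frac{\|Bx^k\|^2}{\langle\Lambda Bx^k,Bx^k\rangle},\tag{12}$$
with $\tau_k=1$ if $Bx^k=0$. We write $x^k=(y^k,(c_n^k))$.

### 4.3. Properties of the orbit

**Lemma 6.** *For every choice of the amplitudes, $G_ny^k=0$ and $\Gamma_nc_n^k=0$ unless $p_n/(2d)\le k<4p_n$.*

**Proof.** The clock $c_n^k$ is supported in $(k-N_n,dk]$, which gives the assertion for $\Gamma_n$.

By (12), $y^k$ is a linear combination of vectors of two kinds:

- $S^ly^0$, with $k\le l\le dk$;
- $S^lw'$, where $w'$ is a row, $\langle y^{k'},w'\rangle\ne0$ for some $k'<k$, and $k-k'\le l\le d(k-k')$.

Consider the first time $k$ at which $y^k$ is not orthogonal to some row of a stage $\ge n$. Then $y^k$ vanishes to the right of $2p_{n-1}+dk$, while those rows are supported to the right of $p_n-d$. Thus $dk\ge p_n/2$.

For the upper bound, let $w=S^{-s}w_j$ be a row with position $q=q_j$ and stage parameters $M,L$. We show by induction on $k$ that $\langle y^k,w\rangle\ne0$ implies $k\le2q-s$. This suffices because $q<2p_n$ in stage $n$.

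One of the vectors listed above is not orthogonal to $w$. If it is $S^ly^0$, then $k\le l\le q-s+ML+L_{n_0}\le2q-s$. Otherwise it is $S^lw'$, where $w'$ has position $q'$ and shift $s'$, and $k\le k'+l\le2q'-s'+l$ by induction. There are three cases.

- If $q'>q$, the supports of $S^lw'$ and $w$ are disjoint, which is impossible.
- If $q'=q$, Lemma 5(a) forces $l=s'-s$.
- If $q'<q$, then $q-q'\ge ML$, and the supports can meet only if $l\le q-q'+s'-s+ML$.

In both possible cases $k\le2q-s$. ∎

Thus only stage $n$ is active during $I_n$. For $k\in I_n$ put $g_k=\|G_ny^k\|^2$ and $h_k=\|\Gamma_nc_n^k\|^2$. Then
$$\tau_k=\frac{g_k+h_k}{g_k/\kappa_n+h_k}\in[1,\kappa_n],\tag{13}$$
with $\tau_k=1$ if $g_k=h_k=0$. By (11) we have $\lambda\tau_k\|G_n\|^2\le1$, so $\|y^{k+1}\|^2\le\|y^k\|^2-\lambda\tau_kg_k$. Hence
$$E_n:=\sum_{k\in I_n}\tau_kg_k\quad\text{satisfies}\quad\sum_nE_n\le1/\lambda.\tag{14}$$

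By Lemma 6, $E_n$ depends only on $t_{n_0},\dots,t_n$. It is continuous in $t_n$. Indeed, the quotient (13) is bounded, and it is continuous except where both residuals that it multiplies vanish. Since $E_n$ is also bounded, the intermediate value theorem lets us choose the amplitudes successively so that
$$t_n^2=400E_n+\kappa_n^{-1/2}.\tag{15}$$
They are square-summable by (10) and (14). This completes the definition of $x^0$.

We now fix $n$ and omit it from the notation. Since $p/N^2\le24/M^2$, inequality (3) gives
$$\mathbb P\Big(\max_{k\le4p}|X_1+\dots+X_k-\nu k|>N\Big)\le C/M^2.\tag{16}$$
Let $Z_k=\mathbb Z\cap[\nu k-3N,\nu k+3N]$. Call a time $k\in I_n$ *slow* if $Z_k\subseteq\Omega$, *fast* if $Z_k\cap\Omega=\emptyset$, and *mixed* otherwise. At a mixed time, $Z_k$ contains a multiple of $L$ from $[p,2p]$. So there are at most $CpN/L=Cp/M^2$ mixed times.

**Lemma 7.** *If $n_0$ is large enough, then*
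$$\sum_{k\ \mathrm{not\ fast}}\tau_k\le10p,\qquad\sum_{k\ \mathrm{fast}}g_k\le Ct^2/\kappa.$$

**Proof.** Let $\Pi_l$ be multiplication by $1-\lambda\tau_l\gamma^2\mathbf 1_\Omega$ for $l\in I_n$, and let $\Pi_l=\mathrm{Id}$ for $l<k_n$. These multipliers are deterministic and take values in $[0,1]$. We have
$$c^k=\mathbb E\big[S^{X_k}\Pi_{k-1}\cdots S^{X_1}\Pi_0\,c^0\big].$$
Call a path *good* if it lies outside the event in (16). We may assume that good paths have probability at least $1/2$. Along a good path, the vector at time $l$ is nonnegative and supported in $(\nu l-2N,\nu l+N]\subseteq Z_l$. In particular, it is not damped at fast times.

We prove by induction on $k\in I_n$ that
$$\gamma^2\sum_{l\le k,\ l\ \mathrm{not\ fast}}\tau_l\le\frac14.\tag{17}$$
Suppose that this holds before time $k$. Then, at any time $l\le k$, the damping along a good path has multiplied each entry by at least $1/2$. The entries of $c^0$ sum to $t\sqrt N$. So the $3N$ entries of $c^l$ in $(\nu l-2N,\nu l+N]$ sum to at least $t\sqrt N/4$. If $l$ is slow, the Cauchy–Schwarz inequality gives $h_l\ge\gamma^2t^2/48$. By (13),
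$$\gamma^2\tau_l\le\gamma^2(1+g_l/h_l)\le\gamma^2+48g_l/t^2.$$
At mixed times we use $\tau_l\le\kappa\le M$. By (15), the left side of (17) is at most
$$4p\gamma^2+\frac{48E}{t^2}+\frac CM\le\frac1{10}+\frac{48}{400}+\frac CM\le\frac14$$
for large $n_0$. This proves (17), and with it the first assertion.

At a fast time the good paths contribute nothing on $\Omega$, so $h_k\le C\gamma^2t^2/M^4$. By (13), $g_k>\kappa h_k$ implies $\tau_k\ge\kappa/2$. Hence in all cases $g_k\le2\tau_kg_k/\kappa+\kappa h_k$. Summing over the fast times gives
$$\sum_{k\ \mathrm{fast}}g_k\le\frac{2E}\kappa+\frac{C\kappa t^2}{M^4}\le\frac{Ct^2}\kappa.\qquad∎$$

**Lemma 8.** *The unit vectors $\varphi_n:=S^{\lfloor\nu k_n\rfloor}f_{L_n}e_n$ satisfy*
$$|\langle y^{k_{n+1}},\varphi_{n+1}\rangle-\langle y^{k_n},\varphi_n\rangle|\le C\big(t_n\kappa_n^{-1/4}+M_n^{-1}\big).$$

**Proof.** We average the sequence of Lemma 5 along a backward random walk. Let
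$$m_{k_{n+1}}=\lfloor\nu k_{n+1}\rfloor,\qquad m_k=m_{k+1}-X_k'\quad(k\in I_n),$$
where the $X_k'$ are independent copies of $X$. Put $z^k=\mathbb E\,S^{m_k}\zeta_{m_k}$. By (16), outside an event of probability at most $C/M^2$ we have $|m_k-\nu k|\le N+1$ for all $k\in I_n$. In that case $m_k+s\in Z_k$ for $0\le s<d$, and $m_{k_n}\le p$.

Lemma 5(b) and the inequality $\|S^lf_L-f_L\|^2\le2|l|/L$ give
$$z^{k_{n+1}}=\varphi_{n+1},\qquad\|z^{k_n}-\varphi_n\|\le C/M.\tag{18}$$
Since $X_k'$ is independent of $m_{k+1}$, Lemma 5(b) also gives
$$U_0^*z^{k+1}=\mathbb E\,S^{m_k}\zeta_{m_{k+1}}=z^k+G^*u^k,\qquad u^k:=a^{-1}\big(\mathbb E[\mathbf 1_{\{s<X_k'\}}v_{m_k+s}]\big)_{0\le s<d}.$$
By Lemma 5(a), $WS^lW^*=0$ for $0<l<d$. Thus $WS^{m+s}\zeta_m=WS^{m+s}\zeta_{m+s}$ for $0\le s<d$, and
$$Gz^k=a\big(\mathbb E\,WS^{m_k+s}\zeta_{m_k+s}\big)_{0\le s<d}.$$
Lemma 5(c), (d) and Jensen's inequality now yield
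$$\|u^k\|^2\le\frac{C\sqrt\kappa}{p}\ \text{ for all }k,\qquad\|u^k\|^2\le\frac{C\sqrt\kappa}{pM^2}\ \text{ for slow }k,$$
$$\|Gz^k\|^2\le\frac{C}{p\sqrt\kappa}\ \text{ for all }k,\qquad\|Gz^k\|^2\le\frac{C}{pM\sqrt\kappa}\ \text{ for fast }k.$$
Using Lemma 7, the count of mixed times, and $\tau_k\le\kappa\le M$, we obtain
$$\sum_{k\ \mathrm{fast}}\|u^k\|^2\le C\sqrt\kappa,\qquad\sum_{k\ \mathrm{not\ fast}}\|u^k\|^2\le\frac C{\sqrt\kappa},\qquad\sum_{k\in I_n}\tau_k\|Gz^k\|^2\le\frac C{\sqrt\kappa}.\tag{19}$$

By (12),
$$\langle y^{k+1},z^{k+1}\rangle-\langle y^k,z^k\rangle=\langle Gy^k,(\mathrm{Id}-\lambda\tau_kGG^*)u^k\rangle-\lambda\tau_k\langle Gy^k,Gz^k\rangle.$$
The modulus of the right side is at most $\sqrt{g_k}\,(\|u^k\|+2\tau_k\|Gz^k\|)$. We sum over $I_n$ and apply the Cauchy–Schwarz inequality to the three sums corresponding to (19). For the first we use $\sum_{\mathrm{fast}}g_k\le Ct^2/\kappa$. For the other two we use $\sum g_k\le\sum\tau_kg_k\le t^2$. Each sum is at most $Ct\kappa^{-1/4}$. Together with (18) and $\|y^k\|\le1$, this proves the lemma. ∎

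**Proof of Theorem 3(ii).** By (14) and (15),
$$\sum_{n\ge n_0}t_n\kappa_n^{-1/4}\le\Big(\frac{400}\lambda+\sum_{n\ge n_0}\kappa_n^{-1/2}\Big)^{1/2}\Big(\sum_{n\ge n_0}\kappa_n^{-1/2}\Big)^{1/2}.$$
By (10), we can therefore choose $n_0$ so large that the bounds in Lemma 8 sum to at most $1/2$. As $y^0=\varphi_{n_0}$, we get $\langle y^{k_n},\varphi_n\rangle\ge1/2$ for all $n$. The norms $\|y^k\|$ are nonincreasing, so $\|x^k\|\ge1/2$ for all $k$.

Both $U$ and $V_\tau$ are strongly quasi-nonexpansive and fix $0$ (see [2, Theorem 8], or (5)). Hence $(x^k)$ is bounded, $V_\tau x^k-x^k\to0$ and $UV_\tau x^k-V_\tau x^k\to0$. It follows that $Ux^k-x^k\to0$. Since $U$ is linear and $\operatorname{Fix}U=\{0\}$, we have $x^k\rightharpoonup0$.

It remains to make $A$ compact. Multiply $A$ on the left by the operator that equals $\omega_n^{-1/2}\,\mathrm{Id}$ on the $n$-th summand of $\mathcal H_2$ for $n>n_0$, and $\mathrm{Id}$ on the first summand. The summands are finite-dimensional, so the new operator is compact. It still has norm $1$.

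By Lemma 6, each $Ax^k$ lies in a single summand. Hence $V_\tau x^k$ is unchanged, and so is the orbit. For $k\in I_n$, the factor $\tau(x^k)$ is multiplied by at most $\omega_n$. If $Ax^k=0$, then $\tau(x^k)=1\le K_k$. Otherwise $k\ge p_n/(2d)\ge L_n$, and
$$\tau(x^k)\le\omega_n\kappa_n\le K_{L_n}\le K_k.\qquad∎$$

**Remark 9.** Part (i) holds for all $\beta>0$, whereas part (ii) is proved for $\beta<1$. The restriction comes from the requirement $X\ge1$, which makes the orbit leave every stage in finite time. We do not know whether the criterion remains necessary if $U$ is required to be firmly nonexpansive.

## 5. Examples

**Example 10.** Suppose that, for large $k$,
$$K_k=(\ln\ln k)^a(\ln\ln\ln k)^b,\qquad a>0.$$
By the integral test, the bound $\tau_k\le K_k$ guarantees strong convergence for all affine problems exactly when $a<2$, or $a=2$ and $b\le2$. Every constant bound guarantees it, while the bound $\ln k$ does not.

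**Example 11.** The orbit in Theorem 3(ii) is generated by the method of [2, Corollary 11] with constant parameters. One takes the linear nonexpansive operators $-\mathrm{Id}$ and $(1+\beta)U-\beta\,\mathrm{Id}$, with relaxation parameters $1/(1+\alpha)$ and $1/(1+\beta)$. So the weak convergence stated there cannot be improved to strong convergence, even for linear data with $\tau(x^k)=O((\ln\ln k)^{2+\varepsilon})$. For the same data, every orbit of $UV$ converges strongly.

**Example 12.** Let $U$ be affine and strongly quasi-nonexpansive, for instance a product of projections onto intersecting closed affine subspaces. Suppose that $Ax=b$ has a solution in $\operatorname{Fix}U$. Consider
$$x^{k+1}=U\big(x^k-\rho_kA^*(Ax^k-b)\big),\qquad\rho_k=\min\Big\{\frac{\|Ax^k-b\|^2}{\|A^*(Ax^k-b)\|^2},\ \big(\ln\ln(k+16)\big)^2\Big\},$$
where the gradient step is omitted if $Ax^k=b$. For large $k$ this is (4) with $T\equiv b$ and $\tau_k=O((\ln\ln k)^2)$. The projection $P_Fx^k$ does not depend on $k$, so Theorem 3(i) gives $x^k\to P_Fx^0$ in norm.

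This rule needs neither the value of $\|A\|$ nor closedness of the range of $A$. By Theorem 3(ii), the exponent $2$ in it cannot be increased for this class of problems.
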